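# Supremal and Maximal Supervisors for Active Prognosis of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least restrictive enforcement of $k$-prognosability in plants modeled by live and convergent deterministic finite automata. Hu, Miao, Komenda, and Li state that a supremal controllable, normal, and $k$-prognosable sublanguage always exists. We show that, for every $k$, even a maximal one may fail to exist. We then give an algorithm that returns the supremal sublanguage whenever there is one, otherwise returns a maximal one whenever there is one, and otherwise reports that neither exists. Its running time is linear in the size of the observer, up to a factor polynomial in $k$ and the size of the plant. We also solve both problems without normality. All algorithms can require the closed loop to be live. Under this requirement, existence of a supremal solution is EXPTIME-complete with or without normality. Existence of a maximal solution is EXPTIME-complete with normality and 2EXPTIME-complete without it, and in the latter case doubly exponential memory is sufficient and sometimes necessary.

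## I. Introduction

Fault prognosis asks whether the faults of a discrete-event system (DES) can be announced before they occur, using only its observable events [2]. In its quantitative form, the announcement must come $k$ steps ahead [1], [3]. If the plant does not allow this, a supervisor may restrict it until it does. This is *active prognosis*, the counterpart of active diagnosis [4]. Since every restriction removes useful behavior, one seeks a closed loop that is *supremal* (it contains every other solution) or at least *maximal* (no other solution contains it).

Haar et al. [5] prove that the existence of some live supervisor enforcing prognosability is EXPTIME-complete. They use a Büchi game and assume that controllable events are observable. Yin and Lafortune [6] synthesize maximal supervisors for properties of the current state estimate. Cui et al. [7] extend maximal synthesis to properties of the future behavior, and allow unobservable controllable events. Their version of prognosability requires the fault to occur within a horizon fixed in advance, which makes the problem a safety game.

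Standard prognosability has no such horizon. It contains an eventuality, and eventualities are known to obstruct maximal permissiveness; see, e.g., [8]. For $\mu$-calculus objectives, Pinchinat and Riedweg [9], [10] treat maximal permissiveness by quantifying over competing controllers. We use their idea in Theorem 3.

The closest work is that of Hu et al. [1]. Its main result [1, Theorem 1] states that an algorithm of complexity $O(2^{|Q|}|Q|^2)$ computes the supremal controllable, normal, and $k$-prognosable sublanguage, with no horizon. The argument identifies the strings that are close to a fault once, in the uncontrolled plant. Control, however, changes which faults are imminent and which are inevitable. When the definition of $k$-prognosability in [1] is applied to the closed loop, the theorem does not hold as stated (Section IV-A).

For live and convergent plants, we make the following contributions.

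1. We decide whether a supremal, or a maximal, controllable, normal, and $k$-prognosable sublanguage exists, and compute it if so (Theorem 2). This replaces [1, Theorem 1].
2. We solve the same problems for arbitrary partial-observation supervisors, without normality (Theorems 1 and 3). In every case, a finite-state supervisor suffices.
3. When the closed loop must be live, we prove matching lower bounds (Theorems 4 and 5), which gives the following classification.

| Live closed loop | Supremal solution exists | Maximal solution exists |
|---|---|---|
| Normal solutions | EXPTIME-complete | EXPTIME-complete |
| All solutions | EXPTIME-complete | 2EXPTIME-complete |

Section II fixes the notation and the problem. Section III characterizes the solutions, and Section IV studies the existence of a supremal one. Section V presents the algorithm under normality. Section VI treats maximal solutions without normality and proves the lower bounds. Section VII concludes.

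## II. Preliminaries and Concepts

### A. Plants and supervisors

The plant is a deterministic finite automaton (DFA) $G=(Q,\Sigma,\delta,q_0)$ with partial transition function $\delta$ and generated language $L$. The alphabet is partitioned into observable and unobservable events, $\Sigma_o$ and $\Sigma_{uo}$, and into controllable and uncontrollable events, $\Sigma_c$ and $\Sigma_{uc}$. The projection $P:\Sigma^*\to\Sigma_o^*$ erases unobservable events, and $\overline K$ is the prefix closure of $K$. As in [1], we assume the following throughout.

> **(A1)** $G$ is live (some event is defined at every state) and convergent (it has no cycle of unobservable events).

A string is *faulty* if it contains an event of the fault set $\Sigma_f\subseteq\Sigma_{uo}$. After at most doubling $Q$, we may assume that $Q=Q_n\uplus Q_f$, where $q_0\in Q_n$, the set $Q_f$ is never left, and a transition from $Q_n$ enters $Q_f$ exactly when its event is a fault. All bounds refer to this form of the plant.

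Let $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$ be the set of control patterns. A *supervisor* is a map $S:\Sigma_o^*\to\Gamma$. Its *closed loop* $L(S/G)$ is the least language that contains $\varepsilon$ and contains $s\sigma$ whenever it contains $s$, $s\sigma\in L$, and $\sigma\in S(P(s))$. A supervisor is *finite-state* if a finite Moore automaton outputs $S(w)$ after reading $w$.

A prefix-closed language $K\subseteq L$ is *controllable* if $K\Sigma_{uc}\cap L\subseteq K$, and *normal* if $K=P^{-1}P(K)\cap L$. The nonempty, prefix-closed, controllable, and normal sublanguages are exactly the closed loops obtained when $\Sigma_c$ is replaced by $\Sigma_c\cap\Sigma_o$ [11]. Requiring normality thus amounts to the special case $\Sigma_c\subseteq\Sigma_o$.

### B. Prognosability and the control problem

The next definition is [1, Definition 3], applied to a sublanguage.

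**Definition 1.** A prefix-closed language $K\subseteq L$ is *$k$-prognosable* if every $s\in K\cap\Sigma^*\Sigma_f$ has a prefix $s'$ with $|P(s)|-|P(s')|=k$ such that every non-faulty $t\in K$ with $P(t)=P(s')$ has only finitely many non-faulty extensions in $K$. ⋄

In [1], prognosability is defined for live systems, while the synthesized languages may deadlock. To cover both conventions, we fix a set $Q_t\subseteq Q$ of states at which the closed loop may stop.

**Definition 2.** A *solution* is a $k$-prognosable closed loop $K$ in which every string with no proper extension in $K$ leads to $Q_t$. It is *supremal* if it contains all solutions, and *maximal* if no other solution contains it. Supremal and maximal *normal* solutions are defined in the same way within the normal solutions. ⋄

The choice $Q_t=\emptyset$ requires a live closed loop, and $Q_t=Q$ permits all deadlocks. Our upper bounds hold for every $Q_t$, and the memberships in complexity classes hold with $k$ written in binary.

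### C. Tree automata

A nondeterministic Büchi tree automaton reads a supervisor as a $\Gamma$-labeled tree with node set $\Sigma_o^*$. A run assigns a state to each node, and is accepting if every infinite branch visits accepting states infinitely often. We use two standard facts.

- **(F1)** The states from which some tree is accepted can be computed in polynomial time [12].
- **(F2)** Given two such automata, one can decide whether some tree is accepted by the first and rejected by the second, in time exponential in their total size (alphabet and transitions included). If so, a finite Moore automaton generating such a tree can be built within the same bound. This follows by dualizing the second automaton, removing alternation [13], and testing emptiness [14].

## III. Characterization of Prognosable Closed Loops

### A. Policies

An *estimate* is a set $x\subseteq Q$, and $x_0=\{q_0\}$. For $\gamma\in\Gamma$ and $o\in\Sigma_o$, let $R(x,\gamma)$ be the set of states reachable from $x$ by strings over $\gamma\cap\Sigma_{uo}$, and let

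$$
\xi(x,\gamma,o)=\begin{cases}\delta(R(x,\gamma),o)&\text{if }o\in\gamma,\\ \emptyset&\text{otherwise.}\end{cases}
$$

The pattern $\gamma$ is *admissible* at $x$ if

- (i) every event of $\gamma\cap\Sigma_c$ is defined at some state of $R(x,\gamma)$, and
- (ii) some event of $\gamma$ is defined at each state of $R(x,\gamma)\setminus Q_t$.

The only admissible pattern at $\emptyset$ is $\Sigma_{uc}$. The pair $(x,\gamma)$ is *critical* if a fault in $\gamma$ is defined at some state of $R(x,\gamma)\cap Q_n$.

A supervisor $S$ started at $x$ has the estimates $x_S(\varepsilon)=x$ and $x_S(wo)=\xi(x_S(w),S(w),o)$. It is an *$x$-policy* if $S(w)$ is admissible at $x_S(w)$ for every $w$. Its *residual* $S_w$, given by $S_w(v)=S(wv)$, is then an $x_S(w)$-policy. We write $S\le T$ if $S(w)\subseteq T(w)$ for all $w$.

A node $w$ is critical if $(x_S(w),S(w))$ is. Let $d(S)$ be the least length of a critical node, or $\infty$ if there is none. A policy is *bounded* if $x_S(w)$ meets $Q_n$ for only finitely many $w$. Residuals of bounded policies are bounded.

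**Definition 3.** A policy $S$ is *good* if $d(S)\ge k$ and every residual $S_w$ with $d(S_w)\le k$ is bounded. ⋄

**Lemma 1.** *The map $S\mapsto L(S/G)$ is an order isomorphism from the good $x_0$-policies onto the solutions.*

*Proof.* Let $S$ be any supervisor started at $x_0$, and let $K=L(S/G)$. By induction on $w$, the set $R(x_S(w),S(w))$ consists of the states reached by the strings of $K$ with observation $w$. Hence deleting the events that violate (i) does not change $K$.

When (i) holds at all nodes, a controllable event $\sigma$ belongs to $S(w)$ if and only if $s\sigma\in K$ for some $s$ with $P(s)=w$. For such supervisors, inclusion of closed loops is therefore equivalent to $\le$. Condition (ii) at all nodes is the condition on $Q_t$ in Definition 2.

It remains to compare Definitions 1 and 3. The estimate $x_S(w)$ meets $Q_n$ exactly when $w$ is the observation of a non-faulty string of $K$. By convergence, each observation has finitely many preimages in $L$. So the finiteness condition on $s'$ in Definition 1 says that $S_{P(s')}$ is bounded. Moreover, the critical nodes are the observations of the strings of $K$ that end with their first fault.

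Suppose that $K$ is $k$-prognosable. Every critical node $v$ then satisfies $|v|\ge k$, and its prefix of length $|v|-k$ has a bounded residual. Every $w$ with $d(S_w)\le k$ extends such a prefix. Thus $S$ is good.

Conversely, let $S$ be good and $s\in K\cap\Sigma^*\Sigma_f$. Let $v$ be the observation of $s$ up to its first fault. Then $|v|\ge k$, and the prefix of $v$ of length $|v|-k$ has a bounded residual. So does its extension, the prefix of $P(s)$ of length $|P(s)|-k$. ∎

**Lemma 2.** *Let $S$ be an $x$-policy.*

1. *If $S$ is bounded and $d(S)\ge k$, then $S$ is good. If $S$ is good and $d(S)=k$, then $S$ is bounded.*
2. *$S$ is good with $d(S)>k$ if and only if $(x,S(\varepsilon))$ is not critical and $S_o$ is good for all $o\in\Sigma_o$.*

*Proof.* Part 1 follows directly from Definition 3. For part 2, $d(S)>k$ holds exactly when the root is not critical and $d(S_o)\ge k$ for all $o$. In that case, Definition 3 imposes no boundedness condition at the root, and its conditions at the other nodes are those for the policies $S_o$. ∎

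### B. An automaton for the good policies

The following construction is in the spirit of the game of [5]. A *mode* is either $*$ (no alarm yet) or a number $j\in\{0,\dots,k\}$ (an alarm has been raised, and $j$ more observations must precede a fault). Let $\mathcal S(x,*)$ be the set of good $x$-policies, and let $\mathcal S(x,j)$ be the set of bounded $x$-policies with $d\ge j$. Put $j^-=\max(j-1,0)$.

A *position* is a pair $(x,m)$ of an estimate and a mode. Its *moves* are the following pairs, where $\gamma$ is admissible at $x$.

- At $(x,j)$: the pairs $(\gamma,j^-)$, where $(x,\gamma)$ must be non-critical if $j\ge1$.
- At $(x,*)$: the moves at $(x,k)$, and the pairs $(\gamma,*)$ with $(x,\gamma)$ non-critical.

The *$o$-successor* of the move $(\gamma,m')$ is $(\xi(x,\gamma,o),m')$. The definitions (for numeric $m$) and Lemma 2 (for $m=*$) give

$$
\begin{aligned}S\in\mathcal S(x,m)\iff{}&\text{there is a move }(S(\varepsilon),m')\text{ at }(x,m)\text{ with}\\ &S_o\in\mathcal S(\xi(x,S(\varepsilon),o),m')\text{ for all }o\in\Sigma_o.\end{aligned}\tag{1}
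$$

Let $\mathcal A$ be the Büchi tree automaton whose states are the positions and whose transitions on the label $\gamma$ are the moves with pattern $\gamma$. A position $(x,m)$ is accepting if $m=*$ or $x\cap Q_n=\emptyset$. The size of $\mathcal A$ is $(k+1)2^{O(|Q|+|\Sigma|)}$.

**Proposition 1.** *Started at $(x,m)$, the automaton $\mathcal A$ accepts exactly $\mathcal S(x,m)$.*

*Proof.* Unfolding (1) gives a run on every $S\in\mathcal S(x,m)$. A branch either keeps the mode $*$ or reaches a node with a bounded residual, after which its estimates eventually avoid $Q_n$. The run is thus accepting.

Conversely, a tree $S$ with an accepting run is an $x$-policy. If a node $w$ uses a move of a numeric mode $j$, then $d(S_w)\ge j$. Every branch through $w$ also eventually avoids $Q_n$ forever, so $S_w$ is bounded by König's lemma. This settles numeric $m$.

For $m=*$, call a node an *alarm node* if it has mode $*$ and uses a move of mode $k$. Every critical node extends an alarm node by at least $k$ letters. Hence $d(S)\ge k$, and every $w$ with $d(S_w)\le k$ extends an alarm node and has a bounded residual. ∎

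A move is *viable* if $\mathcal S$ is nonempty at all its successors. By (F1), the viable moves can be computed in time polynomial in the size of $\mathcal A$.

## IV. Existence of Supremal Prognosable Languages

### A. Two obstructions

In both examples, the fault $f$ is the only unobservable event and $Q_t$ is arbitrary.

**Example 1.** Let $k\ge0$, $L=\overline{a^kc^*fz^*}$, and $\Sigma_c=\{c\}$. The closed loops are $L$ and the languages $K_j=\bigcup_{i\le j}\overline{a^kc^ifz^*}$ for $j\ge0$. All are live and normal.

Each $K_j$ is a solution, since it has finitely many non-faulty strings and each fault follows at least $k$ observations. The language $L$ violates Definition 1 with $s=a^kf$ and $t=\varepsilon$. The solutions therefore form a strictly increasing chain, and none is maximal. This contradicts Proposition 6 and Theorem 1 of [1] for every $k$. ■

**Example 2.** Let $k\ge1$, $L=\overline{az^{k-1}fz^*}\cup\overline{bz^*}$, and $\Sigma_c=\{a,b\}$. Each of the two terms is a live normal solution. Their union violates Definition 1 with $t=\varepsilon$. For $k\ge1$, normal solutions are thus not even closed under finite unions. ■

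### B. Deciding existence

**Lemma 3.** *Let $S$ be an $x_0$-policy given by a Moore automaton whose state after $w$ determines $x_S(w)$. In time polynomial in the sizes of this automaton and of $\mathcal A$, one can decide whether $S$ is good, and whether $S$ is an upper bound of all good $x_0$-policies.*

*Proof.* Consider the state of the Moore automaton reached by $w$. The number $d(S_w)$ is its distance to a state whose estimate and output form a critical pair. The residual $S_w$ is unbounded exactly when this state can reach a cycle of states whose estimates meet $Q_n$. This decides goodness.

A *viable path* for $w=o_1\cdots o_i$ is a sequence of viable moves numbered $0,\dots,i$, where move $0$ is made at $(x_0,*)$ and move $j\ge1$ is made at the $o_j$-successor of move $j-1$. By (1), each good $x_0$-policy $T$ gives a viable path for $w$ whose last pattern is $T(w)$. Conversely, every viable path arises in this way: choose arbitrary members of $\mathcal S$ at all remaining successors and apply (1) backwards along the path.

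So $S$ fails to be an upper bound exactly when some viable path for some $w$ ends in a pattern not contained in $S(w)$. This is a reachability question in the product of the two automata. ∎

**Theorem 1.** *Under (A1), the existence of a supremal solution is decidable in time $(k+1)^{O(1)}2^{O(|Q|+|\Sigma|)}$. If it exists, a supervisor for it with at most $(2k+3)2^{|Q|}$ states is computed within this time.*

*Proof.* Answer negatively if $\mathcal S(x_0,*)=\emptyset$. Otherwise, build a Moore automaton with states $(x,\mu)$, where $\mu$ is a nonempty set of modes containing at most one number. There are $2k+3$ such sets. The initial state is $(x_0,\{*\})$. At $(x,\mu)$, consider all viable moves at the positions $(x,m)$ with $m\in\mu$.

- The output $\gamma$ is the union of their patterns.
- The set $\mu'$ consists of the modes $m'$ for which $(\gamma,m')$ is one of these moves, with all numbers but the least removed.
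- The $o$-successor is $(\xi(x,\gamma,o),\mu')$.

If $\mu'=\emptyset$ at a reachable state, answer negatively. Otherwise, the automaton generates an $x_0$-policy $S^\circ$, and we answer positively exactly when $S^\circ$ passes both tests of Lemma 3. A positive answer is correct by Lemma 1.

Now suppose that a greatest good $x_0$-policy $S$ exists. Write $\mathcal S(x,\mu)=\bigcup_{m\in\mu}\mathcal S(x,m)$. Removing larger numbers from a set of modes does not change this union, because $\mathcal S(x,j+1)\subseteq\mathcal S(x,j)$. We show by induction that each $w$ leads to a state $(x,\mu)$ such that $S_w$ is the greatest element of $\mathcal S(x,\mu)$. This holds for $w=\varepsilon$.

Assume it for $w$. By (1), the root patterns of the members of $\mathcal S(x,\mu)$ are exactly the patterns of the viable moves considered above. Hence $S(w)=\gamma$. Applying (1) to $S_w$ shows that $\mu'\ne\emptyset$ and that $S_{wo}\in\mathcal S(\xi(x,\gamma,o),\mu')$ for each $o$.

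Let $T\in\mathcal S(\xi(x,\gamma,o),m')$ with $m'\in\mu'$. Since $(\gamma,m')$ is viable, $T$ is the $o$-residual of some member of $\mathcal S(x,\mu)$. That member lies below $S_w$, so $T\le S_{wo}$. This completes the induction. The construction therefore succeeds with $S^\circ=S$, and both tests are passed. ∎

## V. Active Prognosis under Normality

In this section $\Sigma_c\subseteq\Sigma_o$, which by Section II-A is the setting of [1, Theorem 1].

### A. Structure of the maximal policies

The set $R(x,\gamma)=R(x)$ and the criticality of $(x,\gamma)$ no longer depend on $\gamma$. Put $x\cdot o=\delta(R(x),o)$ and extend this operation to strings. Let

$$Y=\{\emptyset\}\cup\{x_0\cdot w\mid w\in\Sigma_o^*\}.$$

If the observer of $G$ has $N_o$ states, then $|Y|\le\min(2^{|Q|},\,2+|\Sigma_o|N_o)$. Let $C\subseteq Y$ be the set of critical estimates, and let $Z=\{x\in Y\mid x\cap Q_n=\emptyset\}$.

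**Lemma 4.** *The pointwise union $U$ of two $x$-policies $S$ and $T$ is an $x$-policy with $d(U)=\min(d(S),d(T))$. It is bounded if and only if both $S$ and $T$ are.*

*Proof.* Each of $x_S(w)$ and $x_T(w)$ is either $x\cdot w$ or empty. We show by induction that $x_U(w)=x_S(w)\cup x_T(w)$ and that $U(w)$ is admissible. If both estimates equal $x\cdot w$, the union of the two patterns is admissible, and its successors are the unions of their successors. If one estimate is empty, its pattern is $\Sigma_{uc}$, so $U$ has the estimate and the pattern of the other policy at $w$. The assertions follow. ∎

In particular, if $S\le T$, then $d(T)\le d(S)$, and $S$ is bounded whenever $T$ is.

For $X\subseteq Y$ with $\emptyset\in X$, define

$$\gamma_X(x)=\Sigma_{uc}\cup\{o\in\Sigma_c\mid \emptyset\ne x\cdot o\in X\}.$$

Let $\mathrm{Pre}(X)$ be the set of $x\in Y$ such that $\gamma_X(x)$ is admissible at $x$ and $x\cdot o\in X$ for all $o\in\Sigma_o\cap\Sigma_{uc}$. Enlarging a pattern preserves (ii). Hence $x\in\mathrm{Pre}(X)$ exactly when some admissible pattern at $x$ has all its successor estimates in $X$, and $\gamma_X(x)$ is then the greatest such pattern.

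Let $A_j=\{x\in Y\mid\mathcal S(x,j)\neq\emptyset\}$ and $W=\{x\in Y\mid\mathcal S(x,*)\ne\emptyset\}$.

**Lemma 5.** *The set $A_0$ is the least $X\supseteq Z$ with $\mathrm{Pre}(X)\subseteq X$. For $j<k$, we have $A_{j+1}=\mathrm{Pre}(A_j)\setminus C$. The set $W$ is the greatest solution of $X=A_k\cup(\mathrm{Pre}(X)\setminus C)$.*

*Proof.* Since $G$ is live, enabling every defined event gives a policy. From an estimate in $Z$, this policy is bounded and has $d=\infty$. Thus $Z\subseteq A_j$ for all $j$. Now (1) gives $\mathrm{Pre}(A_0)\subseteq A_0$, the formula for $A_{j+1}$, and the equation for $W$.

Minimality of $A_0$ follows by induction on the number of nodes of a bounded policy whose estimates meet $Q_n$. Finally, let $X$ solve the last equation. From $x\in X$, apply $\gamma_X$ in mode $*$ until an estimate $y\in A_k$ is reached, and then follow a member of $\mathcal S(y,k)$. This gives an accepting run of $\mathcal A$, so $X\subseteq W$. ∎

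For $x\in A_k$, let $F^x$ be the policy that starts at $(x,k)$ and makes the move $(\gamma_{A_{j^-}}(y),j^-)$ at each position $(y,j)$. It satisfies $d(F^x)\ge k$, but it may be unbounded.

Since $F^x$ always uses the greatest viable pattern, induction on the nodes shows that it lies above every member of $\mathcal S(x,k)$. Conversely, by (1), it agrees with some member of $\mathcal S(x,k)$ up to any given depth. Thus $F^x$ is the pointwise union of $\mathcal S(x,k)$. Define

$$V=\mathrm{Pre}(W)\setminus C,\qquad E=\{x\in A_k\mid d(F^x)=k\},\qquad D=\{x\in E\mid F^x\text{ is bounded}\}.$$

By Lemma 2 and the properties of $F^x$, an estimate has a good policy with $d>k$ exactly when it lies in $V$, and one with $d=k$ exactly when it lies in $E$.

**Proposition 2.** *A good $x$-policy $S$ is maximal among the good $x$-policies if and only if one of the following holds:*

- *(a) $x\in D$ and $S=F^x$;*
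- *(b) $x\in V$, $S(\varepsilon)=\gamma_W(x)$, every $S_o$ is a maximal good policy, and $S$ is unbounded if $x\in E$.*

*Proof.* Condition (a) implies $d(S)=k$, and (b) implies $d(S)>k$, so we treat these cases separately.

Let $d(S)=k$. Then $x\in E$. Every good $T\ge S$ has $d(T)=k$ and hence lies in $\mathcal S(x,k)$. This set consists of good policies and is closed under binary unions by Lemma 4. So $S$ is maximal exactly when it is the greatest element of $\mathcal S(x,k)$, which is (a).

Let $d(S)>k$. Then $x\in V$. By Lemma 2, a good $x$-policy with $d>k$ consists of an admissible pattern with all successors in $W$, together with an independently chosen good policy at each successor. Hence $S$ is maximal among these policies exactly when $S(\varepsilon)=\gamma_W(x)$ and every $S_o$ is maximal.

It remains to determine when $S$ lies below a good policy with $d=k$. Such a policy is bounded, so this requires that $x\in E$ and that $S$ is bounded. Conversely, if both hold, the union of $S$ with any good $x$-policy with $d=k$ is bounded, has $d=k$, and is therefore good. This gives the last clause of (b). ∎

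### B. The algorithm

For $x\in V$, let $\mathrm{Suc}(x)=\{\xi(x,\gamma_W(x),o)\mid o\in\Sigma_o\}$. Let $(M,I)$ be the greatest pair of subsets of $Y$ satisfying the monotone equations

$$
\begin{aligned}
I&=\{x\in V\setminus Z\mid \mathrm{Suc}(x)\subseteq M,\ \mathrm{Suc}(x)\cap I\ne\emptyset\},\\
M&=I\cup D\cup\{x\in V\setminus E\mid \mathrm{Suc}(x)\subseteq M\}.
\end{aligned}\tag{2}
$$

The set $M$ will consist of the estimates that have a maximal good policy, and $I$ of those that have an unbounded one.

For $x\in M$, let $S^x$ be the policy that applies $\gamma_W$ until it first meets an estimate $y\in D\setminus I$, possibly $x$ itself, and follows $F^y$ from there. By (2), all estimates met before such a switch lie in $M\cap V$, so $S^x$ is well defined.

**Algorithm 1** (supremal or maximal normal solution).

*Input:* $G$, $k$, and $Q_t$.

1. Replace $\Sigma_c$ by $\Sigma_c\cap\Sigma_o$, and construct $Y$, $C$, and $Z$.
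2. Compute $A_0,\dots,A_k$ and $W$ by Lemma 5. If $x_0\notin W$, report that there is no normal solution and stop.
3. Compute $V$, $E$, $D$, and $(M,I)$. If $x_0\notin M$, report that no normal solution is maximal and stop.
4. Return $S^{x_0}$. Report it as supremal if it is an upper bound of all good $x_0$-policies. Otherwise, report that it is maximal and that no supremal normal solution exists.

**Theorem 2.** *Under (A1), Algorithm 1 is correct. In particular, it returns a supervisor for the supremal normal solution whenever that exists, and for a maximal normal solution whenever one exists. It runs in time $O((k+1)^2|Q||\Sigma|^2|Y|)$, and the returned supervisor has at most $(k+2)|Y|$ states.*

*Proof.* Step 2 is correct by Lemmas 1 and 5.

*Every estimate with a maximal good policy lies in $M$.* Let $M'$ be the set of these estimates, and let $I'$ be the set of those with an unbounded maximal good policy. An unbounded maximal good policy satisfies Proposition 2(b), starts outside $Z$, and has an unbounded residual $S_o$. A bounded one satisfies either (a), or (b) with $x\notin E$. Hence $(M',I')$ satisfies (2) with $\subseteq$ in place of equality. The Knaster–Tarski theorem gives $M'\subseteq M$.

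*For $x\in M$, the policy $S^x$ is good and maximal.* It has an accepting run of $\mathcal A$ that keeps the mode $*$ until a switch to some $F^y\in\mathcal S(y,k)$. So it is good. If $x\in I$, the first equation of (2) gives an infinite branch whose estimates stay in $I$. No switch occurs on this branch and $I\cap Z=\emptyset$, so $S^x$ is unbounded.

Suppose that $S^x\le T\ne S^x$ for some $x\in M$ and some good $x$-policy $T$. Choose $x$ and $T$ so that the depth of the first difference is least. By Proposition 2(a), $x\notin D\setminus I$. Thus either $x\in I$, in which case $T$ is unbounded, or $x\notin E$. In both cases $d(T)>k$.

By Lemma 2, all $T_o$ are good. Hence $T(\varepsilon)\subseteq\gamma_W(x)=S^x(\varepsilon)$, and the root patterns coincide. Some $T_o$ then lies strictly above $S^y$, where $y\in\mathrm{Suc}(x)\subseteq M$, with a first difference at smaller depth. This is a contradiction.

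Step 3 is therefore correct. Step 4 is correct because a supremal normal solution, if it exists, is the only maximal one.

*Complexity.* The set $Y$ is built in time $O(|Q||\Sigma||Y|)$, and so is each $A_{j+1}$ from $A_j$. Each of the three fixed points is computed by re-examining an estimate only when one of its successors changes status. This happens $O(|\Sigma|)$ times per estimate, at cost $O(|Q||\Sigma|)$ each. The sets $E$ and $D$ are found by distance and cycle searches on the positions $(y,j)$. The states of $S^{x_0}$ are positions over $Y$.

For Step 4, use the reachability test of Lemma 3. A violating path has only nonempty estimates. It remains violating if each pattern is replaced by the greatest viable pattern with the same next mode, so at most two moves per position are needed. Up to the first violation, the path and $S^{x_0}$ have the same estimate. The search thus visits at most $(k+2)^2|Y|$ states. ∎

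**Example 3.** Consider [1, Example 4], where

$$L=\overline{(a+c)bbf_1c^*}\cup\overline{\tau aabc^*},\qquad\Sigma_c=\Sigma_o=\{a,b,c\},\qquad k=2.$$

The language reported there as supremal is $\overline{cbbf_1c^*}\cup\{\tau\}$. It deadlocks after $\tau$, so take $Q_t=Q$, and write $[w]=x_0\cdot w$. Algorithm 1 finds $C=\{[abb]\}$, $W=V=M=Y\setminus C$, $E=\{[a],[c]\}$, $D=\{[c]\}$, and $I=\{[\varepsilon],[a],[aa],[aab]\}$. It returns the strictly larger language

$$\overline{cbbf_1c^*}\cup\overline{\tau aabc^*}\cup\overline{ab}.$$

This solution is maximal. It is not supremal, because $\overline{abbf_1c^*}\cup\overline{\tau a}$ is also a solution. For $Q_t=\emptyset$, liveness forces both $abbf_1$ and $\tau aabc^*$ into the closed loop, and no solution exists. ■

## VI. Active Prognosis without Normality and Lower Bounds

### A. Maximal solutions

When unobservable events can be disabled, a more permissive supervisor may have different nonempty estimates, and Section V no longer applies. Following the idea of [9], [10], we quantify over the competing supervisor.

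**Theorem 3.** *Under (A1), the existence of a maximal solution is decidable in doubly exponential time. If one exists, then some maximal solution has a finite-state supervisor of at most doubly exponential size, computable within this time.*

*Proof.* Define a Büchi tree automaton $\mathcal B$ with states $(x,m,\beta)$, where $\beta\in\{0,1\}$, and initial state $(x_0,*,1)$. On the label $\gamma$, it chooses a move $(\gamma',m')$ at $(x,m)$ with $\gamma'\supseteq\gamma$, and sends the successors of this move to the children. If $\beta=1$ and $\gamma'=\gamma$, one child of its choice receives the bit $1$. All other children receive $0$. A state is accepting if $\beta=0$ and $(x,m)$ is accepting in $\mathcal A$.

In an accepting run on $S$, the bit $1$ disappears at a finite depth. The chosen patterns therefore form a tree $T\ge S$ with $T\ne S$, and $T$ is a good $x_0$-policy by Proposition 1. Conversely, any such $T$ gives an accepting run, by routing the bit to a node where $S$ and $T$ differ.

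By Lemma 1, the maximal solutions correspond to the trees accepted by $\mathcal A$ from $(x_0,*)$ and rejected by $\mathcal B$. Both automata have exponential size, so (F2) completes the proof. ∎

### B. Exponential lower bounds

Both reductions below use a *trap*, consisting of a non-faulty state $\bot$, a faulty state $q_f$, and the transitions

$$\bot\xrightarrow{z}\bot,\qquad\bot\xrightarrow{f}q_f,\qquad q_f\xrightarrow{z}q_f.$$

Here $z$ is observable, $f$ is the fault, and both are uncontrollable. A policy that reaches $\bot$ has a critical node with an unbounded residual. Hence no solution reaches $\bot$.

**Theorem 4.** *Fix $k\ge0$ and let $Q_t=\emptyset$. The existence of a supremal solution, of a supremal normal solution, and of a maximal normal solution are EXPTIME-complete problems.*

*Proof.* Membership follows from Theorems 1 and 2.

A safety game with imperfect information has finitely many locations, an initial location, a set of actions, a total transition relation, an observation map, and a set of bad locations. Deciding whether an observation-based choice of actions surely avoids the bad locations is EXPTIME-complete [15].

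For each transition $(v,a,v')$ with $v$ not bad, put the transitions

$$v\xrightarrow{a}(v,a)\xrightarrow{\tau_{v'}}\widehat{v'}\xrightarrow{\mathrm{obs}(v')}v'$$

into the plant, and identify all bad locations with $\bot$. The actions are the only controllable events. Actions and observations are observable, and the events $\tau_{v'}$ are not. The plant satisfies (A1), and every closed loop is normal.

Faults occur only in the trap, so the solutions are the live closed loops that avoid $\bot$. A winning strategy gives such a closed loop. Conversely, a solution gives a winning strategy, by selecting one enabled action in each round. The solutions are closed under arbitrary nonempty unions, so a supremal or maximal one exists exactly when the game is won. ∎

### C. A doubly exponential lower bound

The plant below makes a supervisor write a computation tree, which a strictly more permissive supervisor must refute. Guessing an error in a computation is a classical technique [17], used for tree automata in [18]. Storing a counter in a state estimate is an idea from [15].

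A *checker* consists of finite nonempty alphabets $\Lambda$ and $\Theta$, maps $\mathrm{lab}:\Theta\to\Lambda$ and $\mathrm{dir}:\Theta\to\{0,1\}$, and DFAs $H_0,\dots,H_r$ over $\Theta$ with partial transition functions. It *refutes* a labeling $\pi:\{0,1\}^*\to\Lambda$ if some infinite word $\theta_0\theta_1\cdots$ can be read by every $H_j$ and satisfies

$$\mathrm{lab}(\theta_i)=\pi(w_i)\ \text{ for all }i,\qquad\text{where }w_i=\mathrm{dir}(\theta_0)\cdots\mathrm{dir}(\theta_{i-1}).\tag{3}$$

**Lemma 6.** *It is 2EXPTIME-hard to decide whether a checker has an unrefuted labeling. Moreover, there are checkers of size polynomial in $n$ that have unrefuted labelings, none of which is generated by a Moore automaton with fewer than $2^{2^n}$ states.*

*Proof.* Every language in 2EXPTIME is accepted by an alternating Turing machine using exponential space [16]. Fix such a machine with one tape. We may assume that each step is determined by an existential bit followed by a universal bit, and that halting configurations repeat forever. An input is accepted when the existential player can force the accepting state.

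On a given input, write each configuration as a block of $\ell=2^r\ge4$ symbols from an alphabet $\Delta$, with $r$ polynomial in the input length. Each block starts with a separator $\#$ that is never scanned, and the scanned cell carries the machine state.

*Encoding.* Let $\Lambda=\Delta\times\{0,1\}$. A branch $o_0o_1\cdots$ of a labeling $\pi$ gives the letters $b_i=(a_i,e_i,o_i)$, where $(a_i,e_i)=\pi(o_0\cdots o_{i-1})$. At a scanned cell, $e_i$ and $o_i$ are the existential and universal choices. Elsewhere they are ignored.

The next content of a cell is a function $\varphi$ of the letters at that cell and its two neighbors. A position $i\le\ell$ is *erroneous* if $a_i$ disagrees with the initial block followed by $\#$. A position $i+\ell$ with $i\ge1$ is erroneous if $a_{i+\ell}\ne\varphi(b_{i-1},b_i,b_{i+1})$. A branch is *accepting* if some $a_j$ carries the accepting state and no position up to and including $j$ is erroneous.

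The input is accepted exactly when some labeling has only accepting branches. Indeed, a winning strategy gives such a labeling: write the correct symbol at each position, and the bit of the strategy at each scanned cell. Both depend only on earlier letters of the branch. Conversely, given such a labeling, the existential player wins by reading its choices along the branch that takes the opponent's bit at scanned cells and $0$ elsewhere.

*Recognizing the other branches.* Consider a nondeterministic finite control that reads $b_0b_1\cdots$ and has a counter modulo $\ell$, initially zero. Each transition leaves the counter unchanged, increments it without overflow, or increments it with overflow. The control may wait forever, or it may test one position in one of two ways.

- It counts from position $0$ and compares a position $i\le\ell$ of its choice with the expected symbol. The input is stored in the control, and the overflow locates position $\ell$.
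- It stores three consecutive letters $b_{i-1},b_i,b_{i+1}$, counts from position $i$, and tests position $i+\ell$.

If the tested position is erroneous, the control enters a sink that reads every letter. If it is not, the control blocks. Outside the sink, it also blocks on any letter carrying the accepting state, unless that letter takes it to the sink.

This control has polynomial size. It has an infinite run exactly when the accepting state never appears, or an error occurs no later than its first appearance. That is, it has an infinite run exactly on the branches that are not accepting.

*The checker.* Let $\Theta$ consist of the pairs $(\rho,h)$, where $\rho$ is a transition of the control, and

- $h=0$ if $\rho$ leaves the counter unchanged,
- $h\in\{1,\dots,r\}$ if $\rho$ increments without overflow, and
- $h=r+1$ if $\rho$ increments with overflow.

If $\rho$ reads $(a,e,o)$, put $\mathrm{lab}(\rho,h)=(a,e)$ and $\mathrm{dir}(\rho,h)=o$. The DFA $H_0$ follows the named transitions of the control. For $j\ge1$, the DFA $H_j$ stores the $j$th least significant counter bit, initially $0$. It keeps this bit if $h<j$, has only the transition $0\to1$ if $h=j$, and has only the transition $1\to0$ if $h>j$.

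The words read by all $H_j$ are exactly the runs of the control with its counter. Thus a labeling is unrefuted exactly when all its branches are accepting, which proves hardness.

For the second assertion, take a deterministic machine that, on an input of length $n$, runs through all values of a $2^n$-bit counter and then accepts. In every unrefuted labeling, the accepting state appears on the branch $00\cdots$, but not before position $2^{2^n}$. Along this branch, a Moore automaton with $N$ states produces no new output after its first $N$ positions. ∎

**Theorem 5.** *Fix $k\ge0$ and let $Q_t=\emptyset$. The existence of a maximal solution is 2EXPTIME-complete, even for plants that are known to have a solution. Moreover, there are plants of size polynomial in $n$ that have maximal solutions, and for which every supervisor of a maximal solution needs at least $2^{2^n}$ states.*

*Proof.* Membership is Theorem 3. Given a checker, we build a plant over the following pairwise distinct events.

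| | Controllable | Uncontrollable |
|---|---|---|
| Observable | $c$ | $0,\ 1,\ g,\ z$ |
| Unobservable | $u$ and the elements of $\Lambda$ and $\Theta$ | $f,\ \tau,\ \tau_0,\dots,\tau_r$ |

The plant consists of the trap and four further parts. The DFAs $H_j$ have disjoint state sets.

1. *Start.* There are transitions $q_0\xrightarrow{\tau}p$ and $q_0\xrightarrow{u}q_1$. For each $j$, the event $\tau_j$ leads from $q_1$ to the initial state of $H_j$.
2. *Writer.* For each $\lambda\in\Lambda$, there is a transition $p\xrightarrow{\lambda}p_\lambda$. Both $0$ and $1$ lead from $p_\lambda$ to $p$. Every $\lambda'\in\Lambda\setminus\{\lambda\}$ leads from $p_\lambda$ to $\bot$.
3. *Checker.* Let $y$ be a state of $H_j$ and $\theta\in\Theta$. If $H_j$ cannot read $\theta$ at $y$, then $y\xrightarrow{\theta}\bot$. If $H_j$ moves to $y'$, then $y\xrightarrow{\theta}y_\theta\xrightarrow{\mathrm{dir}(\theta)}y'$, and every $\lambda\in\Lambda\setminus\{\mathrm{lab}(\theta)\}$ leads from $y_\theta$ to $\bot$.
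4. *Delay loop.* A path labeled $g^{k+1}$ leads from $q_1$ to a state $q_g$, with $q_g\xrightarrow{c}q_g$ and $q_g\xrightarrow{f}q_f$.

This plant is deterministic, satisfies (A1), and has polynomial size.

Consider any solution. Whenever it reaches $p$, liveness forces at least one event of $\Lambda$ to be enabled, and avoidance of $\bot$ allows at most one. By induction, the solution reaches $p$ after every observation $w\in\{0,1\}^*$ and enables exactly one label $\pi(w)$ there. We call $\pi$ its *labeling*.

For any labeling $\pi$, let $K_\pi$ be the closed loop that enables $\pi(w)$ after each $w\in\{0,1\}^*$ and no other controllable event. It is live and fault-free, and hence a solution. A solution contains $K_\pi$ exactly when its labeling is $\pi$. If, in addition, it does not contain the string $u$, it equals $K_\pi$.

*Claim 1: no solution containing $u$ is maximal.* Such a solution contains $ug^{k+1}f$. By Definition 1, the string $ug$ has only finitely many non-faulty extensions in it. So there is a largest $i$ for which it contains $ug^{k+1}c^i$.

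Enable $c$ after the observation $g^{k+1}c^i$ and disable it after $g^{k+1}c^{i+1}$. The new closed loop is live and strictly larger. The observation of each of its fault-ending strings starts with $g^{k+1}$, and only finitely many of its non-faulty strings have an observation starting with $g$. It is therefore $k$-prognosable, which proves the claim.

*Claim 2: some solution containing $u$ has labeling $\pi$ if and only if $\pi$ is refuted.* Given such a solution, we construct $\theta_0\theta_1\cdots$ inductively. The invariant is that, for every $j$, the closed loop reaches the state of $H_j$ after $\theta_0\cdots\theta_{i-1}$ with the observation $w_i$ of (3). It holds for $i=0$ because the events $\tau_j$ are uncontrollable.

Liveness at the current state of $H_0$ gives an event $\theta_i\in\Theta$ that is enabled after $w_i$. The same pattern applies at the current states of all $H_j$, and it also contains $\pi(w_i)$. Since $\bot$ is avoided, every $H_j$ can read $\theta_i$, and $\mathrm{lab}(\theta_i)=\pi(w_i)$. The uncontrollable event $\mathrm{dir}(\theta_i)$ restores the invariant. Thus $\pi$ is refuted.

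Conversely, let $\theta_0\theta_1\cdots$ refute $\pi$. Add to the supervisor of $K_\pi$ the event $u$ after $\varepsilon$, and the event $\theta_i$ after $w_i$ for each $i$. The checker part is then visited only with the observations $w_i$, where it follows the runs of the $H_j$ and neither stops nor enters $\bot$. The closed loop is live. Its only fault-ending string is $ug^{k+1}f$, which satisfies Definition 1 because $c$ is disabled. This proves the claim.

By the two claims, the maximal solutions are exactly the languages $K_\pi$ with $\pi$ unrefuted. Moreover, a Moore automaton for any supervisor of $K_\pi$ generates $\pi$, by intersecting its outputs with $\Lambda$. Both assertions now follow from Lemma 6. ∎

## VII. Conclusion

Without a prescribed horizon, a live and convergent plant need not have a supremal, or even a maximal, $k$-prognosable closed loop. We have shown that both existence questions are decidable, with or without normality, and that finite-state supervisors suffice. Under normality, one algorithm on the observer answers both. For live closed loops, dropping normality leaves the supremal problem EXPTIME-complete, but raises the maximal problem to 2EXPTIME-complete.

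Our results concern prognosis by a single supervisor, and the lower bounds rely on liveness of the closed loop. We leave open the exact complexity when all deadlocks are permitted, as well as the corresponding questions for diagnosis and for local supervisors of modular plants.
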